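\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}_{d-1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\arc}{\mathrm{arc}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\title{Optimal Gaussian Approximation of\\ Multivariate Quantile Surfaces}
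\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, the best rate at which empirical quantile surfaces can be coupled with their Gaussian limit. For a smooth positive density on $\R^d$ with exponential tails, it is $n^{-1/(2d-2)}$ for one surface and $n^{-1/(2d)}$ for an interval of levels. The main case is the plane. There a quantile curve attains the rate $n^{-1/2}$ of the univariate Cs\"org\H{o}--R\'ev\'esz theorem, although it lies at distance $n^{-1/4}$ from its Bahadur--Kiefer linearization. As a consequence, an empirical Tukey contour can be placed within $(\log n)^c/n$ of a contour drawn from a Gaussian process. No symmetry or convexity is assumed.
\end{abstract}

\section{Introduction}

\subsection{Short presentation}

Let $X_1,X_2,\dots$ be independent with law $P$ on $\R^d$, $d\ge2$. Project the first $n$ points on a unit vector $u$ and take the empirical quantile of order $\alpha$. As $u$ moves, these quantiles draw the empirical quantile surface of Ahidar-Coutrix and Berthet \cite{AB}. The half-spaces they bound also cut out the Tukey depth region (\cite{Bru}, \cite{KM}, \cite{Nol}).

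In \cite{AB} the normalized error of these surfaces is coupled with a Gaussian process at rate $n^{-1/(2+10d)}$, up to logarithms, so that confidence surfaces can be simulated. On the real line the rate is $n^{-1/2}\log n$. The authors of \cite{AB} point out that the univariate proof has no counterpart in $\R^d$, which leaves the true rate open. We show that it is $n^{-1/(2m)}$, up to logarithms, where $m$ is the dimension of the set of pairs $(u,\alpha)$ considered. For one planar quantile curve the exponent thus goes from $1/22$ to $1/2$.

The rest of Section 1 discusses earlier work and the method. Section 2 gives the definitions and Section 3 the results. They are proved in Section 4. Two technical lemmas and the cited tools are in the appendix.

\subsection{Basic principles}

There are two classical ways to approximate a quantile process.

The linearization principle replaces it by the empirical process, and then couples the latter. For empirical processes indexed by regular sets of $\R^d$, the Hungarian construction \cite{KMT} gives $n^{-1/(2d)}$ up to logarithms (\cite{Mas}, \cite{Rio}), and Beck \cite{Beck} proved this exponent optimal for balls. Minsker and Shen \cite{MS} obtain the same exponent for the Tukey depth process of Gaussian data. The linearization itself costs $n^{-1/4}$. This cost cannot be reduced, even in a single direction \cite{Kie}. Its exact constants for directional quantiles were recently found in \cite{A26}.

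The partial sum principle of Cs\"org\H{o} and R\'ev\'esz \cite{CR} avoids this cost. It writes uniform order statistics as ratios of sums of independent exponential variables. It relies on the order of the real line.

\subsection{Motivation}

Planar quantile curves and Tukey contours are the ones drawn in practice. Consecutive empirical contours are about $1/n$ apart, whereas linearization locates them only within $n^{-3/4}$. We ask whether a Gaussian model can describe a whole contour at the resolution of the data.

Two features make this difficult. A given observation enters the quantile half-plane in one direction and leaves it in another, so that distant parts of the curve depend on the same points. Moreover the directions in which this happens depend on the random curve itself. The curve is an analogue of the path of a tagged particle among colliding particles, whose Gaussian limit is due to Harris \cite{Har} and Spitzer \cite{Spi}. In our setting the particles come back.

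\subsection{A new principle}

We reveal the quantile in one dyadic direction after another, together with the observation that realizes it. Given these data, the other observations are independent points conditioned on their counts in known half-planes. The distribution function of the next quantile is then \emph{exactly} a conditional probability for one more count. No linearization is needed.

We are left to estimate the law of one count given nearly $n$ others, with an error of a few observations. Points far from the origin show that the joint law of the counts is smooth. The Mecke formula then gives a linear system for its logarithmic derivatives, and this system is the Gaussian one up to a small error.

The dyadic use of conditional quantile transforms comes from \cite{KMT}. Estimating ratios of neighbouring probabilities through an exact recursion is in the spirit of Liebenau and Wormald \cite{LW}. The case $m\ge2$ is much easier, because linearization is then harmless. There we adapt the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}.

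\section{From quantiles to quantile surfaces}

\subsection{Directional quantiles}

For $u\in\Sd$ and $y\in\R$ let $H_{u,y}=\{x:\sca xu\le y\}$ and $F(u,y)=P(H_{u,y})$. We assume throughout the following.

\medskip\noindent\textbf{(A)} \textit{$P$ has a $C^1$ density $f>0$ on $\R^d$, and $f(x)+|\nabla f(x)|\le C_0e^{-|x|/C_0}$ for some $C_0$.}\medskip

Finite mixtures of nondegenerate Gaussian laws satisfy (A). Under (A) the function $F$ is $C^2$ and $\partial_yF>0$. Hence the quantile $Y(u,\alpha)$, defined by $F(u,Y(u,\alpha))=\alpha$, is $C^2$. The density quantile $h(u,\alpha)=\partial_yF(u,Y(u,\alpha))$ is $C^1$ and positive. We write $H(u,\alpha)=H_{u,Y(u,\alpha)}$.

Fix $\Delta=[\alpha^-,\alpha^+]\subset[1/2,1)$. The index set $\cI=\Sd\times\Delta$ has dimension
\[
m=d-1\ \text{ if }\alpha^-=\alpha^+,\qquad m=d\ \text{ if }\alpha^-<\alpha^+.
\]
The supremum norm on $\cI$ is denoted by $\|\cdot\|_\cI$.

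\subsection{Empirical quantile surfaces}

Let $Y_n(u,\alpha)$ be the $\lceil n\alpha\rceil$-th smallest of the $\sca{X_i}u$, $i\le n$. The empirical surface seen from an observer $O$ consists of the points $O+(Y_n(u,\alpha)-\sca Ou)u$. Its error in direction $u$ is $(Y_n-Y)u$, whatever $O$ is. We therefore study
\[
\D_n=\sqrt n\,(Y_n-Y).
\]
Let $P_n$ be the empirical measure, $\Lambda_n=\sqrt n(P_n-P)$ and $\E_n(u,\alpha)=\Lambda_n(H(u,\alpha))$. With $\B_P$ the $P$-Brownian bridge, the weak limit of $\D_n$ found in \cite{AB} is
\[
\G_P(u,\alpha)=\B_P(H(u,\alpha))/h(u,\alpha).
\]

\section{Results}

\subsection{The main result}

\begin{theorem}[Cs\"org\H{o}--R\'ev\'esz rate in the plane]\label{main}
There is an absolute constant $c$ with the following property. Let $d=2$ and $\alpha\in[1/2,1)$, and assume (A). Then the sample and versions $\G_n$ of $\G_P$ can be defined on one probability space so that, for every $q>0$ and all $n\ge n_0(P,\alpha,q)$,
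\[
\P\Big(\sup_{u\in\mathbb S_1}|\D_n(u,\alpha)-\G_n(u,\alpha)|>\frac{(\log n)^c}{\sqrt n}\Big)\le n^{-q}.
\]
\end{theorem}

\begin{remark}
In a fixed direction, $n^{1/4}(\D_n+\E_n/h)$ has a nondegenerate limit law \cite{Kie}. So $\G_n$ cannot approximate the linear term $-\E_n/h$ at a rate better than $n^{-1/4}$.
\end{remark}

For a function $y$ on the circle put $\mathcal T(y)=\bigcap_uH_{u,y(u)}$. At a fixed level $\alpha$, the sets $\mathcal T(Y)$ and $\mathcal T(Y_n)$ are the population and empirical Tukey regions. Let $d_H$ be the Hausdorff distance.

\begin{corollary}[Tukey contours]\label{tukey}
In Theorem \ref{main}, suppose that $\mathcal T(Y)$ has nonempty interior. Then almost surely
\[
d_H\big(\mathcal T(Y_n),\mathcal T(Y+n^{-1/2}\G_n)\big)=O\big((\log n)^c/n\big).
\]
\end{corollary}

\subsection{The optimal rate in every dimension}

\begin{theorem}[Upper bound]\label{upper}
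Let $d\ge2$ and assume (A). There are an exponent $c$ and versions $\G_n$ of $\G_P$ such that, for every $q>0$ and all large $n$,
\[
\P\big(\|\D_n-\G_n\|_\cI>(\log n)^cn^{-1/(2m)}\big)\le n^{-q}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $d\ge2$ and assume (A). There is $c'>0$ such that, for every $q>0$, all large $n$ and every coupling of the sample with a version $\G_n$ of $\G_P$,
\[
\P\big(\|\D_n-\G_n\|_\cI\le c'(n\log n)^{-1/(2m)}\big)\le n^{-q}.
\]
\end{theorem}

Thus the Bahadur--Kiefer exponent $1/4$ can be beaten for a single planar curve, and for no other choice of $d\ge2$ and $\Delta$.

\begin{remark}
We do not determine the power of the logarithm. Unlike \cite{AB}, we do not cover singular laws. Theorem \ref{lower} concerns couplings of the whole process. It does not limit the approximation of the law of a single supremum, for which see \cite{CCKK}.
\end{remark}

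\section{Proofs}

\subsection{Preliminary estimates}

Put $\lambda=\log n$, with $n$ large. Constants $C$, and those hidden in $\asymp$, may depend on $P$ and $\Delta$. We write $a\lesssim b$ or $a=\tO(b)$ when $|a|\le C\lambda^cb$ for an absolute exponent $c$.

A quantity is \emph{negligible} if it is at most $Ce^{-\lambda^2/C}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p. By Markov's inequality, the conditional probability of a negligible event, given any $\sigma$-field, is negligible w.o.p.

It suffices to construct a coupling for each $n$, since $\G_n$ can then be drawn from its conditional law given $X_1,\dots,X_n$.

By (A), $P(H_{u,y}\triangle H_{v,z})\le C(|u-v|+|y-z|)$. Also, all one- and two-dimensional marginals of $P$ have uniformly bounded densities. So if $S,S'$ are slabs of widths $r,r'$ whose normals form an angle $\tau$, then
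\begin{equation}\label{slabs}
P(S\cap S')\le C\min\big(r',\ rr'/|\sin\tau|\big).
\end{equation}

\begin{lemma}\label{prelim}
Fix a Vapnik--Chervonenkis class $\mathcal A$ containing all intersections of four open or closed half-spaces. The following hold w.o.p., uniformly in the directions and in $\alpha\in\Delta$.
\begin{itemize}
\item[(a)] $\max_{i\le n}|X_i|\le\lambda^2$, and $|\Lambda_n(B)|\lesssim\sqrt{P(B)}+n^{-1/2}$ for all $B\in\mathcal A$.
\item[(b)] $\|\D_n\|_\cI\lesssim1$, $\|h\D_n+\E_n\|_\cI\lesssim n^{-1/4}$, and
\[
|(h\D_n)(u,\alpha)-(h\D_n)(v,\alpha)|\lesssim|u-v|^{1/2}+n^{-1/2}.
\]
\item[(c)] The projected order statistics whose ranks are within $2\lambda^2$ of $n\alpha$ differ by $\tO(1/n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (A) and (T1) of the appendix. Almost surely no hyperplane contains more than $d$ observations, so $P_n(H_{u,Y_n})=\alpha+O(1/n)$. This gives $\|\D_n\|_\cI\lesssim1$. Taylor's formula then gives
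\[
h\D_n=-\Lambda_n(H_{u,Y_n})+\tO(n^{-1/2}).
\]
The function $Y_n$ is $\lambda^2$-Lipschitz in $u$, so (b) follows by applying (a) to differences of two half-spaces. For (c), a slab containing $O(\lambda^2)$ observations has mass $\tO(1/n)$ by (a), and the projected densities are bounded below near $Y$.
\end{proof}

\subsection{The covariance along a perturbed curve}\label{seccov}

From here to the end of Step IV in Section \ref{secmain}, $d=2$ and $\alpha>1/2$ is fixed. Let $u_\theta=(\cos\theta,\sin\theta)$, let $u'_\theta$ be its derivative, and write $Y(\theta)$, $Y_n(\theta)$, $h(\theta)$.

List the dyadic angles $\theta_1=0$, $\theta_2=\pi$, $\theta_3=\pi/2,\dots$, one generation after another. Fix $k\le k_n=\lfloor n/\lambda^{c_0}\rfloor$ and put
\[
\Theta=\Theta_k=\{\theta_1,\dots,\theta_k\},\qquad L=n/k.
\]
The exponent $c_0$ is chosen last. Before the last paragraph of Step IV, no exponent hidden in $\lesssim$ depends on it. We may thus assume that every quantity $\tO(L^{-1/2})$ tends to zero.

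For $\theta\in\Theta$ let $\theta^+$ be the next point of $\Theta$ on the circle. The \emph{gaps} $[\theta,\theta^+]$ have length $\asymp1/k$. A \emph{path} is a function $y=Y+\eta$, where $\eta$ is continuous, affine on each gap, and
\[
\eps:=\|\eta\|_\infty+\|\eta'\|_\infty\lesssim L^{-1/2}.
\]
Derivatives at grid points are taken from the right. Put
\[
H^y_\theta=H_{u_\theta,y(\theta)},\qquad \ell_x(\theta)=\sca x{u_\theta}-y(\theta).
\]

\paragraph{Far points.} There is $R$ such that, for $|x|\ge R$ and every path, the set $\{\ell_x>0\}$ is an arc $(a(x),b(x))$ of length between $\pi/2$ and $3\pi/2$, and $|\ell_x'|\asymp|x|$ near its ends.

Since $\alpha>1/2$, we have $\min_\theta(Y(\theta)+Y(\theta+\pi))>0$. Suppose that $b-a=\pi-\tau$ with $\tau>0$ small. The boundaries of $H^y_a$ and $H^y_b$ then meet at a point $x$ with $\sca x{u_a+u_b}\ge1/C$. Hence $|x|\asymp1/\tau$ and $(a(x),b(x))=(a,b)$.

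Fix a small $\tau_0=2\pi2^{-l}$, and for $i$ modulo $2^l$ let
\[
J_i=[i\tau_0,(i+2)\tau_0],\qquad J_i'=J_i+\pi-3\tau_0.
\]
Each pair in $J_i\times J_i'$ comes from exactly one point of a fixed annulus $\{R\le|x|\le R'\}$. Define
\[
\gamma^y(x)=\frac{|\sin(b-a)|}{|\ell_x'(a)\,\ell_x'(b)|\,f(x)}
\]
on this annulus, and $\gamma^y=0$ elsewhere. Then $\gamma^y\le C$, $\gamma^y=\gamma^Y+O(\eps)$, and $\gamma^yf$ is the Jacobian of $x\mapsto(a,b)$. For a small constant $c_1$, the measures
\begin{equation}\label{Pi}
dP^{(i)}=c_1\gamma^y\,\1\{a\in J_i,\ b\in J_i'\}\,dP
\end{equation}
satisfy $\sum_iP^{(i)}\le P$. Under $P^{(i)}$, the pair $(a,b)$ has constant density $c_1$ on $J_i\times J_i'$.

In Lemma \ref{prelim} we take for $\mathcal A$ the sets $Q\cap\{\gamma^Y>t\}$, where $t\in\R$ and $Q$ is an intersection of four half-planes.

\paragraph{Two norms.} For a function $U$ and a signed measure $\sigma$ on $\Theta$, put
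\[
\|U\|_\Lip=\max_\Theta|U|+k\max_\Theta|U(\theta^+)-U(\theta)|,\qquad
\|\sigma\|_\arc=\max_{I\text{ arc}}|\sigma(I)|.
\]
Let $K^y(\theta,\theta')$ be the covariance under $P$ of the indicators of $H^y_\theta$ and $H^y_{\theta'}$. Let $K=K^Y$, and write $K^y\sigma=\int K^y(\cdot,\theta')\,d\sigma(\theta')$.

\begin{lemma}\label{cov}
\begin{itemize}
\item[(i)] $\|K^y\sigma-K\sigma\|_\Lip\le C\eps\log(2k)\,\|\sigma\|_\arc$.
\item[(ii)] $\|\sigma\|_\arc\le C\|K\sigma\|_\Lip$. In particular $K$ is invertible on $\Theta$.
\item[(iii)] Let $\sigma_k$ be the measure on $\Theta_k$ such that $\psi_k=K\sigma_k$ equals $1$ at $\theta_k$ and $0$ on $\Theta_{k-1}$. Then $\sigma_k\{\theta_k\}\asymp k$ and $|\int U\,d\sigma_k|\le C\|U\|_\Lip$ for all $U$. Moreover $|\psi_k|\le C$ on the gaps adjacent to $\theta_k$, and $|\psi_k|\le C/k$ on the others.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $q^y(s)=(y'(\theta)-s)f(y(\theta)u_\theta+su_\theta')$ and $\tau=\theta'-\theta\in(-\pi,\pi)$. For almost every $\theta$,
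\begin{equation}\label{dK}
\partial_\theta K^y(\theta,\theta')=\int q^y(s)\Big[\1\{s\sin\tau\le y(\theta')-y(\theta)\cos\tau\}-P(H^y_{\theta'})\Big]ds.
\end{equation}
We have $\int q^Y=0$, because $P(H^Y_\theta)$ is constant. By (A),
\[
|q^y|+|\partial_sq^y|\le Ce^{-|s|/C},\qquad|q^y-q^Y|\le C\eps e^{-|s|/C}.
\]
The indicator in \eqref{dK} changes at $s^y(\tau)=(y(\theta+\tau)-y(\theta)\cos\tau)/\sin\tau$. Away from $\tau=\pm\pi$, the function $s^Y$ is Lipschitz with $s^Y(0)=Y'(\theta)$, and
\[
|s^y-s^Y|\le C\eps,\qquad|\partial_\tau(s^y-s^Y)|\le C\eps/|\tau|.
\]
Near $\pm\pi$ these bounds lose a factor $\sin^{-2}\tau$. There $s^y$ and $s^Y$ have the same sign and are of order $1/|\sin\tau|$, so the exponential decay of $q$ absorbs the loss.

Hence $E(\theta')=\partial_\theta(K^y-K)(\theta,\theta')$ is locally Lipschitz off $\theta$, with $|E|\le C\eps$ and $|E'|\le C\eps/|\tau|$. Its variation along $\Theta$ is at most $C\eps\log(2k)$. Summation by parts now bounds the derivative of $K^y\sigma-K\sigma$ as required. It also bounds the function itself, since $(K^y-K)(\theta,\cdot)$ is $O(\eps)$ and, by symmetry, $C\eps$-Lipschitz.

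(ii) Write $d\sigma=\bar\sigma\,d\theta+dS$, with $\bar\sigma$ constant and $S$ periodic of mean zero. By \eqref{dK}, $\partial_\theta K(\theta,\cdot)$ is bounded and Lipschitz, apart from a jump at $\theta$ of size $D(\theta)=\int|q^Y|\asymp1$. Integration by parts gives
\[
(K\sigma)'=-DS+O(|\bar\sigma|+\|S\|_1).
\]
Inside a gap $I=[\theta,\theta^+]$, the function $S$ varies by $O(|\bar\sigma|)$. Averaging over $I$ we obtain, inside $I$,
\begin{equation}\label{gap}
|S|+|(K\sigma)'|\le C\big(k|K\sigma(\theta^+)-K\sigma(\theta)|+|\bar\sigma|+\|S\|_1\big).
\end{equation}

Next, $\int K\sigma\,d\sigma$ is the variance of $\sigma\{\theta:X\notin H^Y_\theta\}$. At a far point this variable equals $\tilde S(b)-\tilde S(a)$, where $\tilde S(\theta)=\bar\sigma\theta+S(\theta)$. So \eqref{Pi} gives
\[
C\int K\sigma\,d\sigma\ \ge\ \sum_i\inf_{t\in\R}\int_{J_i}(\tilde S-t)^2 .
\]
Consecutive $J_i$ overlap, so this sum controls $\inf_t\int_0^{4\pi}(\tilde S-t)^2$. The latter controls $\bar\sigma^2$, since $\tilde S(\theta+2\pi)-\tilde S(\theta)=2\pi\bar\sigma$, and then $\|S\|_2^2$.

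On the other hand, interpolate $K\sigma$ linearly between grid points and integrate by parts. This shows that $\int K\sigma\,d\sigma\le C\|K\sigma\|_\Lip(|\bar\sigma|+\|S\|_2)$. Thus $|\bar\sigma|+\|S\|_2\le C\|K\sigma\|_\Lip$. By \eqref{gap} the same bound holds for $\|S\|_\infty$, which proves (ii).

(iii) Write $U=K\sigma$ on $\Theta$. Then $\int U\,d\sigma_k=\sigma\{\theta_k\}$, which is $O(\|U\|_\Lip)$ by (ii). In particular $\sigma_k\{\theta_k\}\le Ck$. Conversely, $1/\sigma_k\{\theta_k\}$ is the conditional variance at $\theta_k$, given $\Theta_{k-1}$, of a Gaussian process with covariance $K$. It is therefore at most $C/k$.

Now let $\bar\sigma$ and $S$ belong to $\sigma_k$. Test $\sigma_k$ against $1$, and against a primitive of $\operatorname{sgn}S$ minus its mean. We get $|\bar\sigma|+\|S\|_1\le C$, and \eqref{gap} gives the bounds on $\psi_k$.
\end{proof}

\subsection{Points that are crossed many times}

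The \emph{wedges} of a path are the sets $V_\theta=H^y_\theta\triangle H^y_{\theta^+}$, $\theta\in\Theta$. Let $N(x)$ be the number of wedges containing $x$. The \emph{pivot} of a direction $\theta\in\Theta$ is the almost surely unique observation with $\sca{X_i}{u_\theta}=Y_n(\theta)$.

\begin{lemma}\label{cross}
\begin{itemize}
\item[(i)] For every path and every $\theta\in\Theta$,
\[
n\int_{V_\theta}N\min(N,\sqrt L)\,dP\lesssim L.
\]
\item[(ii)] W.o.p., the following holds for all paths with $|y-Y_n|\lesssim\sqrt L/n$ on $\Theta$ and all $1\le M\le\sqrt L$. Each wedge contains $\tO(1)$ distinct pivots, and $\tO(L/M^2)$ observations with $N\ge M$.
\end{itemize}
\end{lemma}

\begin{proof}
We may restrict to $|x|\le\lambda^2$. Then $x\in V_\theta$ implies $|\ell_x(\theta)|\le C\lambda^2/k$. Let $S$ be any slab of normal $u_\theta$ and width $\tO(1/k)$, and let $S_{\theta'}$ be any slabs of normals $u_{\theta'}$ and width $r$. By \eqref{slabs},
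\begin{equation}\label{sumslabs}
\sum_{\theta'\in\Theta}P(S\cap S_{\theta'})\lesssim r.
\end{equation}

(i) Suppose that $N(x)\ge M$, with $1\le M\le\sqrt L$. Consider the $N(x)$ gaps across which $\ell_x$ changes sign. To each of them attach the arc that runs from its start to the end of the next such gap. These arcs have total length at most $4\pi$, so at least half of them have length at most $8\pi/M$.

On such an arc $\ell_x'$ takes both signs, and it oscillates by at most $C\lambda^2/M+2\eps$. So $|\ell_x'|\lesssim1/M$ there. It follows that
\begin{equation}\label{near}
|\ell_x(\theta')|\lesssim\frac L{nM}\quad\text{for at least $N(x)/2$ points }\theta'\in\Theta.
\end{equation}
By \eqref{sumslabs}, $n\int_{V_\theta}N\1\{N\ge M\}\,dP\lesssim L/M$. Multiply by $M$ and sum over dyadic $M\le\sqrt L$.

(ii) Fix $\theta\in\Theta$ and positive integers $r,M'\le n^2$. Let $T$ count the observations such that
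\begin{itemize}
\item $|\sca{X_i}{u_\theta}-Y_n(\theta)|\le\lambda^3/k$, and
\item $|\sca{X_i}{u_{\theta'}}-Y_n(\theta')|\le r/n$ for at least $M'$ points $\theta'\in\Theta$.
\end{itemize}
Let $j=\lceil\lambda^2\rceil$, and let $\Omega$ be the event of Lemma \ref{prelim}. On $\Omega$, deleting $j$ observations moves the order statistic of rank $\lceil n\alpha\rceil$ by $\tO(1/n)$ in every direction.

So if $\Omega$ holds and $X_1,\dots,X_j$ are all counted by $T$, they all lie in a set of the same form, determined by $X_{j+1},\dots,X_n$, with widths enlarged by $\tO(1/n)$. By \eqref{sumslabs} and Markov's inequality, this set has mass at most $\mu/n$ for a deterministic $\mu\lesssim r/M'$. Hence $\E\big[\binom Tj\1_\Omega\big]\le\mu^j/j!$, and
\[
\P(T\ge j+e\mu,\ \Omega)\le e^{-j}.
\]
Thus w.o.p. $T\lesssim1+r/M'$ for all $\theta,r,M'$. For the pivots take $r=M'=1$. For the second claim use \eqref{near}, with $r=\tO(L/M)$ and $M'=\lceil M/2\rceil$.
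\end{proof}

\subsection{A local estimate for the counts}

Fix a deterministic path. Let $\Pi$ be a Poisson process of intensity $nP$, and put
\[
\Xi(x)=\big(1,(\1_{H^y_\theta}(x))_{\theta\in\Theta}\big),\qquad Z=\sum_{x\in\Pi}\Xi(x),\qquad p(z)=\P(Z=z).
\]
For $z=(z_0,z(\cdot))\in\Z\times\Z^\Theta$ let $|z|=|z_0|+|z(0)|+\sum_\Theta|z(\theta^+)-z(\theta)|$. Then $|\Xi(x)|\le N(x)+2$.

Independently, give each point $x$ the label $i$ with probability $(dP^{(i)}/dP)(x)$, and no label with the remaining probability. Cut $J_i$ and $J_i'$ at the points of $\Theta$. Since $\tau_0$ is dyadic, all the pieces have length $\asymp1/k$.

For a piece $I$ of $J_i$, let $\nu_I$ count the points with label $i$ and $a\in I$. For a piece $I'$ of $J_i'$, let $\nu_{I'}$ count those with label $i$ and $b\in I'$. Let $\nu$ be the vector of all these counts, over all labels. Their means are $\asymp L$. Put $\dev(\nu)=\|\nu-\E\nu\|_\infty$.

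Let $A\ge\lambda$ be a fixed power of $\lambda$, let $N_*=\sqrt L/A^2$, and put
\[
\bar p(z)=\P\big(Z=z,\ \dev(\nu)\le2A\sqrt L\big).
\]
Call $z$ \emph{regular} if $p(z)>0$, $z_0\le n$, and conditionally on $Z=z$ the following holds w.o.p.:
\begin{equation}\label{reg}
\dev(\nu)\le A\sqrt L,\quad\text{and no wedge has more than $A^5$ points with }N>N_*.
\end{equation}

\begin{proposition}\label{ratio}
Let $z$ be regular. Put $U(\theta)=z(\theta)-z_0P(H^y_\theta)$, $t=n^{-1}\int U\,d\sigma_k$ and $\mathbf e=(0,\1_{\{\theta_k\}})$. Then $|t|\lesssim L^{-1/2}$ and
\[
\bar p(z\pm\mathbf e)/\bar p(z)=1\mp t+\tO(1/L).
\]
\end{proposition}

\begin{proof}
\emph{The ratios are almost linear.} For a labelled point, $\Xi(x)$ is the sum of a function of the piece containing $a(x)$ and a function of the piece containing $b(x)$. Hence $Z=T\nu+Z'$, with $T$ linear and $Z'$ independent of $\nu$.

A \emph{move} is a vector that equals $1$ at one piece $I$ of $J_i$ and one piece $I'$ of $J_i'$, and $0$ elsewhere. Its image under $T$ has the form $(1,\1_{\text{arc}})$. The difference of two moves with the same $I'$ produces $(0,\1_B)$, for any set $B$ of consecutive grid points interior to $J_i$.

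The vectors $(1,0)$ and $(0,\1_{[\theta,2\pi)})$, $\theta\in\Theta$, form a basis of $\Z\times\Z^\Theta$. By the above, each is the image of a signed sum of at most $C$ moves. So there is an additive map $\beta$ such that $T\beta(w)=w$ and $\beta(w)$ is a signed sum of at most $C|w|$ moves.

Let $\pi$ be the mass function of $\nu$. Given the number $\nu_*$ of points with label $i$, their $a$-counts and $b$-counts are independent multinomial vectors, by \eqref{Pi}. Subtracting a move therefore multiplies $\pi(\nu)$ by
\begin{equation}\label{move}
\frac{\nu_I}{\E\nu_I}\cdot\frac{\nu_{I'}}{\E\nu_{I'}}\cdot\frac{\E\nu_*}{\nu_*}.
\end{equation}
If $\dev(\nu)\le4A\sqrt L$, the logarithm of \eqref{move} is $O(A/\sqrt L)$. It is a linear function of the move, and it changes by $O(1/L)$ when $\nu$ changes by a move. So for $\dev(\nu)\le3A\sqrt L$ and $|w|\le2N_*$,
\begin{equation}\label{piratio}
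\frac{\pi(\nu-\beta(w))}{\pi(\nu)}=1+s_\nu(w)+O\Big(\frac{A^2|w|^2}L\Big),
\end{equation}
where $s_\nu$ is additive and $|s_\nu(w)|\le CA|w|/\sqrt L$. Now
\[
\bar p(z-w)=\sum_\nu\pi(\nu-\beta(w))\,\1\{\dev(\nu-\beta(w))\le2A\sqrt L\}\,\P(Z'=z-T\nu).
\]
The indicator equals $1$ if $\dev(\nu)\le A\sqrt L$, and $0$ if $\dev(\nu)>3A\sqrt L$. In between, the ratio \eqref{piratio} is bounded, and these $\nu$ have negligible probability given $Z=z$. Averaging \eqref{piratio} under this conditional law gives
\begin{equation}\label{lin}
\frac{\bar p(z-w)}{p(z)}=1+s_0w_0+\int w\,d\sigma+\tO\Big(\frac{1+|w|^2}L\Big),\qquad|w|\le2N_*,
\end{equation}
for a number $s_0$ and a measure $\sigma$ on $\Theta$ with $|s_0|+\|\sigma\|_\arc\lesssim L^{-1/2}$.

\medskip\noindent\emph{Identification of $\sigma$.} Let $\nu^x$ be the vector $\nu$ after deletion of the point $x$. For bounded $\varphi$, the Mecke formula (T2) gives
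\begin{multline}\label{mecke}
\E\Big[\sum_{x\in\Pi}\varphi(x)\,\1\{N(x)\le N_*,\ \dev(\nu^x)\le2A\sqrt L\}\ \Big|\ Z=z\Big]\\
=n\int_{N\le N_*}\varphi(x)\,\frac{\bar p(z-\Xi(x))}{p(z)}\,dP(x).
\end{multline}
Put $g=s_0+\int\1_{H^y_\theta}\,d\sigma(\theta)$, so that $|g|\lesssim(1+N)/\sqrt L$. If $\varphi$ is a linear combination of the coordinates of $\Xi$, then $\sum_\Pi\varphi$ is a function $z[\varphi]$ of $z$. Define
\[
e(\varphi)=z[\varphi]-n\int\varphi\,(1+g)\,dP.
\]

First take $\varphi=\1_{H^y_{\theta^+}}-\1_{H^y_\theta}$. By \eqref{reg}, the left side of \eqref{mecke} is $z[\varphi]+\tO(1)$. Insert \eqref{lin} in the right side. The error is $\tO(N^2/L)$ on $V_\theta\cap\{N\le N_*\}$. On $\{N>N_*\}$ we have $1+|g|\lesssim N\min(N,\sqrt L)/L$. Lemma \ref{cross}(i) then gives $|e(\varphi)|\lesssim1$.

Next take $\varphi=1$ or $\varphi=\1_{H^y_\theta}$. We sum the same bounds over the $k$ wedges. The set $\{N=0\}$ adds $\tO(n/L)$. Thus $|e(\varphi)|\lesssim k$.

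We have $U(\theta)-nK^y\sigma(\theta)=e(\1_{H^y_\theta})-P(H^y_\theta)\,e(1)$. So $\|U-nK^y\sigma\|_\Lip\lesssim k$. Lemma \ref{cov}(i) allows us to replace $K^y$ by $K$, at a cost $\tO(n/L)=\tO(k)$. Integrating against $\sigma_k$ and using Lemma \ref{cov}(iii), we find
\[
t=\sigma\{\theta_k\}+\tO(1/L).
\]
It remains to take $w=0$ and $w=\mp\mathbf e$ in \eqref{lin}.
\end{proof}

\subsection{Proof of the main theorem}\label{secmain}

Put $\kappa=\lceil n\alpha\rceil$ and $W=nh(Y_n-Y)$. We must couple $W$, within $\tO(1)$, with a centered Gaussian process $G$ of covariance $nK$.

Given $G$ on $\Theta_{k-1}$, the value $G(\theta_k)$ is normal. Let $\mu_k(G)$ be its mean, which is a linear form, and let $v_k$ be its variance. By Lemma \ref{cov} and the usual regression formula, $v_k=n/\sigma_k\{\theta_k\}\asymp L$ and
\begin{equation}\label{regress}
\frac1n\int U\,d\sigma_k=\frac{U(\theta_k)-\mu_k(U)}{v_k}\quad\text{for every }U.
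\end{equation}

\paragraph{Step I} \textit{(Conditioning).} Let $\cF_{k-1}$ be generated by the indices and positions of the pivots of $\theta_1,\dots,\theta_{k-1}$. An observation is the pivot of $\theta$ exactly when the half-plane of normal $u_\theta$ through it contains $\kappa$ observations. By Fubini's theorem, given $\cF_{k-1}$, the unrevealed observations are therefore independent points of law $P$ conditioned on their counts in $k-1$ known half-planes.

Fix an integer $w$ with $|w|\le n$. It is a trial value for $W(\theta_k)$. Let $W^w$ equal $W$ on $\Theta_{k-1}$ and $w$ at $\theta_k$. Define $y=Y+\eta$ by $\eta=W^w/(nh)$ on $\Theta_k$ and linear interpolation. With $\mathcal N=nP_n(H^y_{\theta_k})$ we have the exact identity
\begin{equation}\label{invert}
\{W(\theta_k)\le w\}=\{\mathcal N\ge\kappa\}.
\end{equation}

By Lemma \ref{prelim}(b), w.o.p. $|W|\lesssim\sqrt n$ and $\|W\|_\Lip\lesssim k\sqrt L$. Then \eqref{regress} and Lemma \ref{cov}(iii) give $|W(\theta_k)-\mu_k(W)|\lesssim\sqrt L$. So w.o.p. the condition
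\begin{equation}\label{trial}
|w-\mu_k(W)|\le2\lambda^{3/4}\sqrt{v_k}
\end{equation}
implies $|y-Y_n|\lesssim\sqrt L/n$ on $\Theta_k$. With Lemma \ref{cross}(ii), it also implies w.o.p. three $\cF_{k-1}$-measurable properties:
\begin{itemize}
\item $y$ is a path;
\item $\|\eta\|_\infty\lesssim n^{-1/2}$;
\item each wedge contains $\tO(1)$ revealed pivots.
\end{itemize}
In Steps II and III we work on the event of $\cF_{k-1}$ where \eqref{trial} and these three properties hold.

\paragraph{Step II} \textit{(The observed counts are regular).} Label the unrevealed observations as in the previous section, with auxiliary randomness, and compute $Z$ and $\nu$ from them. Given $\cF_{k-1}$ and $Z$, they have the law of the labelled Poisson process conditioned on the same value of $Z$. We claim that they satisfy \eqref{reg} w.o.p., when the exponent of $A$ is large enough.

The second part of \eqref{reg} follows from Lemma \ref{cross}(ii), since $L/N_*^2=A^4$.

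For the first part, take a piece $I$ of $J_i$. Inside the annulus, the set $\{a\in I,\ b\in J_i'\}$ coincides with an intersection $Q$ of four half-planes, and $P(Q)\le C/k$. Either $Q$ lies in a wedge, or $k<2^l$. In both cases $Q$ contains $\tO(1)$ revealed pivots.

Given the sample, $\nu_I$ is a sum of independent Bernoulli variables. Its conditional mean is $c_1n\int_Q\gamma^y\,dP_n+\tO(1)$. The Poisson mean $\E\nu_I$ is $c_1n\int_Q\gamma^y\,dP$. In both expressions, replacing $\gamma^y$ by $\gamma^Y$ costs $\tO(\eps L)=\tO(\sqrt L)$. Moreover
\[
n\int_Q\gamma^Y\,d(P_n-P)=\sqrt n\int_0^C\Lambda_n(Q\cap\{\gamma^Y>t\})\,dt=\tO(\sqrt L)
\]
by Lemma \ref{prelim}(a). Bernstein's inequality for the labels gives $|\nu_I-\E\nu_I|\lesssim\sqrt L$ w.o.p. Pieces of $J_i'$ are treated in the same way, and the claim follows.

Conditioning on $(\cF_{k-1},Z)$, we conclude that $Z$ is regular w.o.p.

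\paragraph{Step III} \textit{(The conditional law of the next quantile).} We compute the function $U$ of Proposition \ref{ratio} at $z=Z$. Each revealed half-plane contains $\kappa$ observations. Taylor's formula gives $nP(H^y_\theta)=\kappa+W^w(\theta)+\tO(1)$ on $\Theta_k$. The revealed pivots number at most $k$ in all, and $\tO(1)$ in each wedge. Hence
\[
\big\|U-(\mathcal N-\kappa)\1_{\{\theta_k\}}+W^w\big\|_\Lip\lesssim k.
\]
By \eqref{regress} and Lemma \ref{cov}(iii),
\[
t=\frac{\mathcal N-\mu}{v_k}+\tO(1/L),\qquad\text{where }\mu=\kappa+w-\mu_k(W).
\]

Let $\varpi(j)=\P(\mathcal N=j,\ \dev(\nu)\le2A\sqrt L\mid\cF_{k-1})$. It is proportional to $\bar p$ along a line of direction $\mathbf e$. By Step II there is a negligible $\delta$ such that, w.o.p., $\varpi$ has total mass at least $1-\delta$, and every $j$ with $\varpi(j)>\delta$ corresponds to a regular $z$. Proposition \ref{ratio} then shows that $\varpi$ satisfies the hypothesis of Lemma \ref{oneD}.

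Let $F_k$ be the conditional distribution function of $W(\theta_k)$ given $\cF_{k-1}$, and let $\Phi$ be the standard normal one. By \eqref{invert} and Lemma \ref{oneD}, w.o.p.
\begin{equation}\label{cdf}
\sqrt{v_k}\,\Phi^{-1}(F_k(w))=w-\mu_k(W)+\tO(1)
\end{equation}
for all $k\le k_n$ and all integers $w$ satisfying \eqref{trial}.

\paragraph{Step IV} \textit{(The coupling).} Define $\xi_k$ by choosing $\Phi(\xi_k)$ uniformly between $F_k(W(\theta_k)-)$ and $F_k(W(\theta_k))$, with fresh randomness. The $\xi_k$ are independent standard normal variables. Put recursively
\[
G(\theta_k)=\mu_k(G)+\sqrt{v_k}\,\xi_k,\qquad k\le k_n.
\]
Then $G$ has covariance $nK$ on $\Theta_{k_n}$. Extend it to the circle by its conditional law.

We have $\max_k|\xi_k|\le\lambda^{3/4}$, except with probability $o(n^{-q})$ for every $q$. On this event, \eqref{cdf} and the monotonicity of $F_k$ give
\[
e_k:=W(\theta_k)-\mu_k(W)-\sqrt{v_k}\,\xi_k=\tO(1).
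\]
By \eqref{regress}, the covariance of $G(\theta)$ with $G(\theta_k)-\mu_k(G)$ is $v_k\psi_k(\theta)$. So the orthogonal expansion of $G$ on $\Theta_{k_n}$ reads $G=\sum_k(G(\theta_k)-\mu_k(G))\psi_k$. This linear identity holds for every function on $\Theta_{k_n}$, because $G$ is nondegenerate. Applied to $W-G$ it gives
\[
W-G=\sum_{k\le k_n}e_k\psi_k\quad\text{on }\Theta_{k_n}.
\]
A given angle lies in a gap of $\Theta_k$ adjacent to $\theta_k$ for at most two values of $k$ in each generation. Hence $\sum_k|\psi_k|\le C\lambda$ by Lemma \ref{cov}(iii), and $|W-G|\lesssim1$ on $\Theta_{k_n}$.

Finally, on each gap of $\Theta_{k_n}$ both processes oscillate by $\tO(\lambda^{c_0/2})$ w.o.p. For $W$ this is Lemma \ref{prelim}(b). For $G$ it follows from Dudley's entropy bound and Gaussian concentration. Taking $\G_n=G/(h\sqrt n)$ proves Theorem \ref{main} for $\alpha>1/2$.

\paragraph{Step V} \textit{(The median).} Let $\alpha=1/2$. Call a function odd if it changes sign under $\theta\mapsto\theta+\pi$. Then $Y$ and $\G_P$ are odd, and $W$ is odd up to $\tO(1)$ by Lemma \ref{prelim}(c). So it suffices to couple on $[0,\pi)$.

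We list the dyadic angles of $[0,\pi)$ and let the last gap end at $\pi$. Paths, and functions measured in $\|\cdot\|_\Lip$, are extended to be odd. Since $\1_{H^y_\pi}=1-\1_{H^y_0}$ almost everywhere, the increment over the last gap is still a combination of the coordinates of $\Xi$. The assumption $\alpha>1/2$ was used in two places.

\emph{Labels.} A far point now has $b=a+\pi$. Under the restriction of $P$ to $\{R\le|x|\le2R\}$, the angle $a$ has a density $\rho^y$. It is the integral of $|q^y|$ over one of the two segments of the line inside this annulus. So $\rho^y\asymp1$, $\rho^y=\rho^Y+O(\eps)$, and $\rho^Y$ is Lipschitz.

Take $\gamma^y=1/\rho^y(a(x))$ on the annulus, and use a single label, given with probability $c_1\gamma^y$. Let $\nu_I$ count the labelled points with $a\in I$, for each gap $I$ of $\Theta\cup(\Theta+\pi)$. These counts are independent Poisson variables. A move is a unit vector, and \eqref{move} becomes $\nu_I/\E\nu_I$. The images of the moves include $(1,0)$ and all $(1,\1_{[\theta,\pi)})$. Thus the map $\beta$ exists as before.

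\emph{Lemma \ref{cov}.} The function $K^y(\theta,\cdot)$ is odd, so in (i) only $|\tau|\le\pi/2$ has to be considered. In (ii), let $dS$ be half the odd extension of $\sigma$, with $S$ odd. Then $\bar\sigma=0$ and $\|S\|_\infty\asymp\|\sigma\|_\arc$. The jumps at $\theta$ and $\theta+\pi$ give $(K\sigma)'=-2DS+O(\|S\|_1)$, and \eqref{gap} follows. At a far point $S(b)-S(a)=-2S(a)$, and $S$ has mean zero. This gives $C\int K\sigma\,d\sigma\ge\|S\|_2^2$. In (iii), test against the odd primitive of $\operatorname{sgn}S$.

Lemma \ref{cross}, applied to $\Theta\cup(\Theta+\pi)$, the rest of Proposition \ref{ratio}, and Steps I--IV are unchanged. \qed

\subsection{Proof of Corollary \ref{tukey}}

Place the origin in the interior of $\mathcal T(Y)$. Almost surely, for large $n$, both $y_1=Y_n$ and $y_2=Y+n^{-1/2}\G_n$ lie between $1/C$ and $C$. With $\delta=\|y_1-y_2\|_\infty$, each of $\mathcal T(y_1)$, $\mathcal T(y_2)$ is then contained in $1+C\delta$ times the other. So their Hausdorff distance is $O(\delta)$. Theorem \ref{main} and the Borel--Cantelli lemma finish the proof. \qed

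\subsection{Proof of Theorem \ref{upper}}

The case $m=1$ is Theorem \ref{main}. Let $m\ge2$. By Lemma \ref{prelim}(b), it is enough to couple $\E_n$ with $\B_P(H(\cdot))$ within $\tO(n^{-1/(2m)})$.

Choose $J$ with $2^{Jm}\asymp n$. For $0\le j\le J$ let $\cI_j$ be a maximal $2^{-j}$-separated subset of $\cI$. For $t\in\cI_j$ put $\varphi_{j,t}=\1_{H(t)}-\1_{H(t^-)}$, where $t^-$ is a nearest point of $\cI_{j-1}$. The second term is omitted when $j=0$. Let $N_j=\sum_{t\in\cI_j}|\varphi_{j,t}|$.

Inside the ball of radius $\lambda^2$, the function $\varphi_{j,t}$ is supported in a slab of width $\tO(2^{-j})$ around $\partial H(t)$. For $r\ge2^{-j}$, at most $C2^{jm}r$ points of $\cI_j$ have their direction within $r$ of a given $\pm u$. So \eqref{slabs} yields
\[
\int|\varphi_{j,t}|\,N_j\,dP\lesssim2^{j(m-2)}.
\]
Let $M=2^{J(m-1)}$ and $\bar\varphi_{j,t}=\varphi_{j,t}\1\{N_j\le M\}$. Since $m\ge2$, Markov's inequality gives $\int|\varphi_{j,t}-\bar\varphi_{j,t}|\,dP\lesssim2^{-J}$. By Bernstein's inequality and the Gaussian tail bound, w.o.p. both $\Lambda_n$ and $\B_P$ are $\tO(2^{-J/2})$ at all these differences.

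The vector $(\bar\varphi_{j,t}(X))_{j,t}$ takes finitely many values. Its dimension is $O(n)$ and its norm is at most $\sqrt{(J+1)M}$. Lemma \ref{vector} gives a coupling for which, w.o.p.,
\[
\max_{j,t}|\Lambda_n(\bar\varphi_{j,t})-\B_P(\bar\varphi_{j,t})|\lesssim\sqrt{M/n}\asymp2^{-J/2}.
\]
Each $\1_{H(t)}$ with $t\in\cI_J$ is a sum of $J+1$ functions $\varphi_{j,t'}$. Passing from $\cI_J$ to $\cI$ costs $\tO(2^{-J/2})$, by Lemma \ref{prelim}(a), Dudley's bound and Gaussian concentration. As $2^{-J/2}\asymp n^{-1/(2m)}$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{lower}}

Moving each observation by at most $\delta$ moves $Y_n$ by at most $\delta$. Round the observations to a grid of mesh $n^{-2}$ in the ball of radius $\lambda^2$. Then w.o.p. $\D_n$ is within $1/n$ of a fixed set of $e^{Cn\lambda}$ functions. By Anderson's inequality, for every coupling and every $\delta\ge1/n$,
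\[
\P(\|\D_n-\G_n\|_\cI\le\delta)\le e^{Cn\lambda}\,\P(\|\G_P\|_\cI\le2\delta)+\text{a negligible term}.
\]
It therefore suffices to prove that, for small $\eps$,
\begin{equation}\label{small}
\P(\|\G_P\|_\cI\le\sqrt\eps/C)\le\exp(-\eps^{-m}/C),
\end{equation}
and to take $\eps^{-m}$ equal to a large multiple of $n\lambda$.

Let $R_\eps$ be the rotation by the angle $\eps$ in a fixed plane. Give $\cI$ its uniform probability measure. Let $T:L^2(P)\to L^2(\cI)$ have kernel
\[
\1_{H(R_\eps u,\alpha)}(x)-\1_{H(u,\alpha)}(x),
\]
and singular values $s_1\ge s_2\ge\cdots$. The kernel is centered under $P$. Hence
\[
\int_\cI\big(\B_P(H(R_\eps u,\alpha))-\B_P(H(u,\alpha))\big)^2\quad\text{has the law of}\quad\sum_js_j^2\xi_j^2,
\]
with independent standard normal $\xi_j$. Since $f$ is bounded below on compact sets, $\sum_js_j^2\ge c_2\eps$ for some $c_2>0$.

Let $\chi$ be an even Schwartz function with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Define $T_0$ like $T$, after convolving $\1_{H_{u,y}}(x)$ in $y$ with $r^{-1}\chi(\cdot/r)$. The derivative of the smoothed indicator along the rotation has $L^2(P)$ norm at most $C/\sqrt r$. So the Hilbert--Schmidt norm satisfies $\|T_0\|_{HS}^2\le C\eps^2/r$. We take $r=C'\eps$, with $C'$ so large that this is at most $c_2\eps/8$.

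For $g\in L^2(P)$, let $\mathcal Rg(u,y)$ be $\int_{H_{u,y}}g\,dP$ minus its smoothed version. The Fourier transform of $\mathcal Rg$ in $y$ is bounded in modulus by
\[
\1\{|\omega|\ge1/r\}\,|\widehat{gf}(\omega u)|/|\omega|.
\]
Plancherel's formula in polar coordinates gives the first bound below. The Cauchy--Schwarz inequality in $\omega$, with weight $|\omega|^{d-1}$, gives the second:
\[
\iint|\mathcal Rg|^2\,dy\,du\le Cr^{d+1}\|g\|^2_{L^2(P)},\qquad
\int\sup_y|\mathcal Rg|^2\,du\le Cr^d\|g\|^2_{L^2(P)}.
\]
Use the first when $m=d$ and the second when $m=d-1$. In both cases the operator norm satisfies $\|T-T_0\|^2\le C\eps^{m+1}$. Therefore
\[
\sum_{j\le J}s_j^2\le2\|T_0\|_{HS}^2+2J\|T-T_0\|^2\le c_2\eps/2
\]
for some integer $J\asymp\eps^{-m}$. It follows that $\sum_{j>J}s_j^2\ge c_2\eps/2$, and that $s_j^2\le c_2\eps/(2J)$ for $j>J$. By (T4),
\[
\P\Big(\sum_js_j^2\xi_j^2\le c_2\eps/4\Big)\le e^{-J/16}.
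\]
Since $h$ is bounded, this proves \eqref{small}. \qed

\section{Appendix}

\subsection{Technical lemmas}

\begin{lemma}\label{oneD}
Let $v\asymp L$, $\mu\in\R$, and let $\delta>0$ be negligible. Let $\varpi\ge0$ be a function on $\Z$, supported in $[0,n]$, with total mass in $[1-\delta,1]$. Suppose that $\varpi(j)>\delta$ implies
\[
|j-\mu|\lesssim\sqrt v,\qquad\frac{\varpi(j\pm1)}{\varpi(j)}=1\mp\frac{j-\mu}v+\tO(1/v).
\]
Let $\kappa$ be an integer with $|\kappa-\mu|\le2\lambda^{3/4}\sqrt v$, and let $|x-\sum_{j\ge\kappa}\varpi(j)|\le\delta$. Then $\sqrt v\,\Phi^{-1}(x)=\mu-\kappa+\tO(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the $N(\mu,v)$ density. A step from a point where $\varpi>\delta$ changes $\log(\varpi/\phi)$ by $\tO(1/v)$. There are $\tO(\sqrt v)$ such points. So a monotone walk through them changes $\log(\varpi/\phi)$ by $\tO(v^{-1/2})$.

Let $j_0$ be an integer nearest to $\mu$, and put $\rho=\varpi(j_0)/\phi(j_0)$. If $\varpi(j)>2\delta$, walk from $j$ to $j_0$. Since $\phi$ increases on the way, $\varpi$ stays above $\delta$, by induction. Such a $j$ exists, so $\varpi(j_0)>\delta$. If $\rho\phi(j)>2\delta$, the walk from $j_0$ to $j$ likewise stays above $\delta$. Hence, for all $j$,
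\[
\varpi(j)=\rho\,\phi(j)\big(1+\tO(v^{-1/2})\big)+O(\delta).
\]
Summing over $|j|\le2n$ gives $\rho=1+\tO(v^{-1/2})$.

Both Gaussian tails at $\kappa$ exceed $\exp(-3\lambda^{3/2})$, which is much larger than $n^2\delta$. So $x$ and $1-x$ equal these tails up to factors $1+\tO(v^{-1/2})$. Apply this to the smaller tail, and use that $(\log\Phi)'$ is bounded below on $(-\infty,1]$.
\end{proof}

\begin{lemma}\label{vector}
Let $S$ be the sum of $n$ independent copies of a centered vector $X$. Suppose that $X$ has dimension at most $n^2$, takes finitely many values, and satisfies $|X|\le b$. Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\|S-G\|_\infty\lesssim b$ w.o.p.
\end{lemma}

\begin{proof}
We use the embedding scheme of \cite{EMZ}, and estimate the error in operator norm. Take $b=1$. Reveal $X$ by binary questions. Each answer moves the conditional mean to one of two points. Realize this move by a Brownian motion on the segment joining them.

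We obtain a continuous martingale $M_t$ in the unit ball, which reaches $X$ at a time $\tau$. Its bracket is $\Gamma_t\,dt$, where $\Gamma_t$ is a rank one projection before $\tau$ and zero afterwards. Since $|M_t|^2-t\wedge\tau$ is a martingale, the expected remaining time is always at most $1$. Hence $\P(\tau>2j)\le2^{-j}$.

Take $n$ independent copies, and put $\hat\Sigma_t=\sum_i\Gamma^i_t$ and $\Sigma_t=\E\hat\Sigma_t$. On an enlarged space $S=\int_0^\infty\hat\Sigma_t^{1/2}dB_t$ for a Brownian motion $B$. Let $G=\int_0^\infty\Sigma_t^{1/2}dB_t$.

Fix $t$, and drop it from the notation. For $s\ge\lambda^3$, (T3) gives w.o.p.
\[
\|(\Sigma+s)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+s)^{-1/2}\|\le\lambda/\sqrt s.
\]
On this event $R_s=(\Sigma+s)^{-1}-(\hat\Sigma+s)^{-1}$ has norm at most $2\lambda s^{-3/2}$. In all cases $\|R_s\|\le\min(1/s,n/s^2)$. Split the integral
\[
\hat\Sigma^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty R_s\sqrt s\,ds
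\]
at $\lambda^3$ and $n^2$. This bounds its squared norm by $C\lambda^4$ plus a variable of negligible mean.

The times $t>\lambda^2$ contribute a negligible mean, by the tail bound on $\tau$. Thus w.o.p. $\int_0^\infty\|\hat\Sigma_t^{1/2}-\Sigma_t^{1/2}\|^2dt\le C\lambda^6$. This integral dominates the bracket of each coordinate of $S-G$. The exponential inequality for continuous martingales finishes the proof.
\end{proof}

\subsection{Tools used in the proofs}

\noindent\textbf{(T1)} \textit{Relative deviations} \cite{BBL}. If $\mathcal A$ has Vapnik--Chervonenkis dimension $V$, then with probability at least $1-8(2n+1)^Ve^{-nt^2/4}$,
\[
|P_n(B)-P(B)|\le t\sqrt{\max(P(B),P_n(B))}\quad\text{for all }B\in\mathcal A.
\]

\noindent\textbf{(T2)} \textit{Mecke formula} \cite{LP}. For a Poisson process $\Pi$ of finite intensity $\mu$ and a bounded measurable $\varphi$,
\[
\E\sum_{x\in\Pi}\varphi(x,\Pi\setminus\{x\})=\int\E\varphi(x,\Pi)\,d\mu(x).
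\]

\noindent\textbf{(T3)} \textit{Matrix Bernstein inequality} \cite{Tro}. Let $Z_i$ be independent centered symmetric $p\times p$ matrices, with $\|Z_i\|\le b$ and $\|\sum_i\E Z_i^2\|\le v$. Then
\[
\P\Big(\Big\|\sum_iZ_i\Big\|>t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]

\noindent\textbf{(T4)} \textit{Lower tail of a Gaussian quadratic form} \cite{LM}. For summable $a_j\ge0$ and independent standard normal $\xi_j$,
\[
\P\Big(\sum a_j\xi_j^2\le\frac12\sum a_j\Big)\le\exp\Big(-\frac{(\sum a_j)^2}{16\sum a_j^2}\Big).
\]

\begin{thebibliography}{99}\small
\bibitem{A26} A. Ahidar-Coutrix. Bahadur--Kiefer theory for the sliced quantile process. arXiv:2612.23403, 2026.
\bibitem{AB} A. Ahidar-Coutrix and P. Berthet. Convergence of multivariate quantile surfaces. arXiv:1607.02604, 2016.
\bibitem{Beck} J. Beck. Lower bounds on the approximation of the multivariate empirical process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.
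\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{Bru} V.-E. Brunel. Concentration of the empirical level sets of Tukey's halfspace depth. \emph{Probab. Theory Related Fields} 173, 2019.
\bibitem{CCKK} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
\bibitem{CR} M. Cs\"org\H{o} and P. R\'ev\'esz. Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 1978.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
\bibitem{Har} T. E. Harris. Diffusion with ``collisions'' between particles. \emph{J. Appl. Probab.} 2, 1965.
\bibitem{Kie} J. Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1967.
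\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975.
\bibitem{KM} L. Kong and I. Mizera. Quantile tomography: using quantiles with multivariate data. \emph{Statist. Sinica} 22, 2012.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{LW} A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \emph{J. Eur. Math. Soc.} 26, 2024.
\bibitem{Mas} P. Massart. Strong approximation for multivariate empirical and related processes, via KMT constructions. \emph{Ann. Probab.} 17, 1989.
\bibitem{MS} S. Minsker and Y. Shen. Improved performance guarantees for Tukey's median. arXiv:2410.00219, 2024.
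\bibitem{Nol} D. Nolan. Asymptotics for multivariate trimming. \emph{Stochastic Process. Appl.} 42, 1992.
\bibitem{Rio} E. Rio. Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98, 1994.
\bibitem{Spi} F. Spitzer. Uniform motion with elastic collision of an infinite particle system. \emph{J. Math. Mech.} 18, 1969.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
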